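# A Short Stability Proof for Hybrid Inertial Navigation Observers Using Landmark Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper revisits five hybrid observers of Wang and Tayebi, which estimate the attitude, position and linear velocity of a rigid body from inertial and landmark measurements. We give a short, self-contained proof of their five stability theorems. As in the original work, three landmarks must be non-collinear, the reset threshold must be small enough, and any Riccati weights must be continuous, bounded and uniformly positive definite. Without sensor biases, the estimation error is uniformly globally exponentially stable. With constant biases and bounded position, velocity and angular velocity, it decays exponentially from every initial condition, with constants depending on a bound on the initial gyro-bias error. The proof handles the gyro bias by a change of variable and confines the Riccati solution between two constant matrices, so no observability analysis is needed. It also removes the bound on the angular acceleration originally assumed for accelerometer-bias estimation.

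## I. INTRODUCTION

A vehicle without satellite positioning can navigate by combining an inertial measurement unit with observations of known landmarks. The invariant extended Kalman filter [2] solves this problem with local stability guarantees. Gradient observers for the attitude [3] converge from almost every initial condition, but the topology of $SO(3)$ forces them to have undesired equilibria. Hybrid mechanisms overcome this obstruction for attitude estimation [4], [5] and for pose estimation [6].

Wang and Tayebi [1] extended the hybrid approach to inertial navigation. They proposed five observers, with fixed or Riccati gains and with or without bias estimation, and stated an exponential stability theorem for each. Their proofs build four composite Lyapunov functions, with up to three small parameters to be tuned. They import a classification of critical points from [4], gradient and cross-term estimates from [5], [6], and Bucy's bounds on the Riccati equation [7]. Those bounds require three uniform observability lemmas, one of which uses a criterion from [8] and a bounded angular acceleration. The proof of the fifth theorem is omitted by analogy with the fourth. The later tutorial [9] sketches a cascade argument for the bias-free case and refers to [1] for exponential stability.

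In the present work, all five theorems are proved together, using only linear algebra, compactness and elementary facts on differential equations. The contributions are as follows.

1. We bound the Riccati solution by checking the sign of one scalar derivative at two constant barriers. This replaces the three observability lemmas and Bucy's theorem.
2. We shift the gyro-bias error to a variable $\zeta$ satisfying $\dot\zeta=-\zeta+O(\text{attitude error})$. This replaces the cross-term analysis.
3. The translational error is then obtained by variation of constants, so no Lyapunov function for the full system is built.
4. We show that the bound on the angular acceleration in [1, Theorem 5] is unnecessary.

Several ingredients have precedents. The observers, error coordinates and cascade structure come from [1], and the energy function comes from [3], [5]. The rotation formulas in Appendix A appear in another form in [5]. Shifting an unmeasured state by a measured one is the device behind reduced-order observers [10], and Martin and Sarras [11] use a shifted gyro-bias error to analyze a smooth observer in Euclidean space. Our barrier argument is an instance of the classical comparison principle for Riccati equations [12], and the lower barrier is a quadratic form of high-gain type [13].

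Section II fixes the notation and the model. Section III recalls the observers and derives their error dynamics. Sections IV and V treat bias-free and biased measurements, respectively. The proofs are in the Appendix.

## II. PRELIMINARY MATERIAL

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb S^2$ for the unit sphere in $\mathbb R^3$, and $\otimes$ for the Kronecker product. For $y,z\in\mathbb R^3$ and $B\in\mathbb R^{3\times3}$, define $z^\times$ by $z^\times y=z\times y$, and $\psi(B)\in\mathbb R^3$ by $\psi(B)^\times=(B-B^\top)/2$. For symmetric $M$, one checks entrywise that

$$
\operatorname{tr}(Bz^\times)=-2z^\top\psi(B),\qquad
\psi(yz^\top)=\tfrac12\, z\times y,\qquad
\psi(Mz^\times)=\tfrac12(\operatorname{tr}(M)I-M)z. \tag{1}
$$

The rotation by the angle $\theta$ about $u\in\mathbb S^2$ is

$$
\mathcal R_a(\theta,u)=I+\sin\theta\,u^\times+(1-\cos\theta)(uu^\top-I).
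$$

For $\bar R=\mathcal R_a(\theta,u)$, we put $|\bar R|_I:=\frac12\|\bar R-I\|=|\sin(\theta/2)|$.

### B. Hybrid Systems Framework

Solutions are understood as in [14]. They are parametrized by the time $t$ and the number of jumps $j$. A solution may flow while it lies in the flow set, and may jump when it lies in the jump set. A superscript $+$ marks the value after a jump. A solution is *maximal* if it cannot be extended, and *complete* if its domain is unbounded.

### C. Kinematics and Measurements

The attitude $R\in SO(3)$, position $p$ and velocity $v$ of the body obey

$$
\dot R=R\omega^\times,\qquad \dot p=v,\qquad \dot v=\mathsf g+Ra,
$$

where $\mathsf g$ is the gravity vector and the signals $\omega,a$ are continuous. The measurements are

$$
\omega_y=\omega+b_\omega,\qquad a_y=a+b_a,\qquad y_i=R^\top(p_i-p),\quad i=1,\dots,n,
$$

with constant biases $b_\omega,b_a$ and known landmark positions $p_i$. Given weights $k_i>0$, let

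$$
k_c=\sum_i k_i,\qquad p_c=\frac1{k_c}\sum_i k_ip_i,\qquad M=\sum_i k_i(p_i-p_c)(p_i-p_c)^\top .
$$

**Assumption 1.** The landmarks do not all lie on one line.

Under this assumption, $M\ge0$ has rank at least two. Hence $N:=\operatorname{tr}(M)I-M$ is positive definite.

## III. HYBRID OBSERVERS AND CLOSED-LOOP SYSTEM

### A. Flows and Resets

We write the observers of [1] in components. Let $\varpi=\omega_y-\hat b_\omega$, $\tilde y_i=p_i-\hat p-\hat Ry_i$, and

$$
\sigma=\psi\Big(\sum_i k_i\tilde y_i(p_i-p_c)^\top\Big),\qquad \eta=\frac1{k_c}\hat R^\top\sum_i k_i\tilde y_i .
$$

With $k_R,k_\omega>0$ and $3\times3$ gains $L_i$, the flows are

$$
\begin{aligned}
\dot{\hat R}&=\hat R\varpi^\times+k_R\sigma^\times\hat R,\\
\dot{\hat p}&=\hat v+k_R\sigma^\times(\hat p-p_c)+\hat RL_1\eta,\\
\dot{\hat v}&=\mathsf g+\hat R(a_y-\hat b_a)+k_R\sigma^\times\hat v+\hat RL_2\eta,\\
\dot{\hat b}_\omega&=-k_\omega\hat R^\top\sigma,\qquad \dot{\hat b}_a=-L_3\eta .
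\end{aligned}\tag{2}
$$

The gains $K_p,K_v,K_a$ of [1] are the matrices $\hat RL_i\hat R^\top/k_c$.¹

Let $\tilde R=R\hat R^\top$ and $y_c=\sum_i k_iy_i/k_c$. The resets rely on the cost

$$
\mathcal U(\tilde R):=\operatorname{tr}((I-\tilde R)M)=\tfrac12\sum_i k_i\|p_i-p_c-\hat R(y_i-y_c)\|^2,
$$

which can be computed from the measurements. Fix $\theta\in(0,\pi]$ and a finite nonempty set $\mathbb U\subset\mathbb S^2$, and define

$$
\mu(\tilde R)=\max_{u\in\mathbb U}\big[\mathcal U(\tilde R)-\mathcal U(\tilde R\,\mathcal R_a(\theta,u))\big].
$$

The flow set is $\{\mu\le\delta\}$ and the jump set is $\{\mu\ge\delta\}$. At a jump, one takes $R_q=\mathcal R_a(\theta,u)$ for any maximizer $u$ and sets

$$
\hat R^+=R_q^\top\hat R,\qquad \hat p^+-p_c=R_q^\top(\hat p-p_c),\qquad \hat v^+=R_q^\top\hat v. \tag{3}
$$

All other variables are unchanged. For a unit eigenvector $w$ of $M$, put $M_w=M(I-2ww^\top)$. The threshold is required to satisfy

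$$
0<\delta<(1-\cos\theta)\Delta_M^*,\qquad
\Delta_M^*:=\min_w\max_{u\in\mathbb U}\big(\operatorname{tr}(M_w)-u^\top M_wu\big). \tag{4}
$$

Appendix E verifies that $\Delta_M^*>0$ for the two choices of $\mathbb U$ proposed in [1].

¹ *As printed, the variable-gain map of [1] applies $K_v$ to a zero column. Equation (2) is the intended observer: it yields the error equations analyzed in [1] and agrees with the explicit form in [9].*

### B. Fixed and Variable Gains

The observer $\mathcal H_i$ below is the subject of [1, Theorem $i$]. A bias that is not estimated is zero, as is its estimate, and its equation is deleted from (2).

| Observer | Estimated biases | $m$ | Gain |
|---|---|---|---|
| $\mathcal H_1$ | none | 2 | fixed |
| $\mathcal H_2$ | none | 2 | variable |
| $\mathcal H_3$ | $b_\omega$ | 2 | fixed |
| $\mathcal H_4$ | $b_\omega$ | 2 | variable |
| $\mathcal H_5$ | $b_\omega,\ b_a$ | 3 | variable |

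Let $L$ be the block column formed by $L_1,\dots,L_m$. For $m=3$, set

$$
A=\begin{bmatrix}-\varpi^\times&I&0\\0&-\varpi^\times&I\\0&0&0\end{bmatrix},\qquad C=\begin{bmatrix}I&0&0\end{bmatrix}.
$$

For $m=2$, delete the third block row and column. The fixed gain is $L_1=k_ck_pI$, $L_2=k_ck_vI$, with $k_p,k_v>0$. The variable gain is $L=PC^\top Q$, where

$$
\dot P=AP+PA^\top-PC^\top QCP+V,\qquad P(0)=P(0)^\top>0. \tag{5}
$$

**Assumption 2.** When the variable gain is used, $Q(t)$ and $V(t)$ are continuous and symmetric, with eigenvalues in $[1/\beta,\beta]$ for some $\beta\ge1$.

**Remark 1.** The theorems of [1] mention only positive definiteness. Their proofs use two-sided bounds on $P$, and [9] states the boundedness of $Q$ and $V$ explicitly. Positive definiteness alone is insufficient. Indeed, for $m=2$, $Q=I$ and $V=e^{2t}(2I-A-A^\top)+e^{4t}C^\top C\ge I$, equation (5) has the solution $P=e^{2t}I$. Then $L_2=0$, and the velocity error is never corrected.

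### C. Closed-Loop System

Consider the body-frame variables $z_1=R^\top(p-p_c)$ and $z_2=R^\top v$, with estimates $\hat z_1=\hat R^\top(\hat p-p_c)$ and $\hat z_2=\hat R^\top\hat v$. Define

$$
\rho=|\tilde R|_I,\qquad \tilde b=\hat b_\omega-b_\omega,\qquad x_1=z_1-\hat z_1,\qquad x_2=z_2-\hat z_2,\qquad x_3=\hat b_a-b_a .
$$

Let $x=(x_1,\dots,x_m)$ and $\mathsf e=(\rho,\tilde b,x)$. The errors $\tilde p_e,\tilde v$ of [1] are $Rx_1,Rx_2$. Thus $\|\mathsf e\|$ is the distance to the target set used there, except that [1, Theorem 5] counts $x_3$ twice, which affects only a constant factor.

One has $\tilde y_i=(I-\tilde R^\top)(p_i-p_c)+\hat Rx_1$ and $\sum_i k_i(p_i-p_c)=0$. Therefore $\sigma=\psi(M\tilde R)$ and $\eta=x_1$. Since $\omega=\varpi+\tilde b$, equations (2) and (3) give

$$
\dot{\tilde R}=\tilde R(\hat R\tilde b-k_R\sigma)^\times,\qquad \dot{\tilde b}=-k_\omega\hat R^\top\sigma,\qquad \tilde R^+=\tilde RR_q,\qquad \tilde b^+=\tilde b, \tag{6}
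$$

where $\tilde b\equiv0$ for $\mathcal H_1$ and $\mathcal H_2$.

The terms in $\sigma$ cancel from the derivatives of $\hat z_1$ and $\hat z_2$, leaving

$$
\begin{aligned}
\dot z_1&=-\omega^\times z_1+z_2, &\dot{\hat z}_1&=-\varpi^\times\hat z_1+\hat z_2+L_1x_1,\\
\dot z_2&=-\omega^\times z_2+R^\top\mathsf g+a,\quad &\dot{\hat z}_2&=-\varpi^\times\hat z_2+\hat R^\top\mathsf g+a_y-\hat b_a+L_2x_1 .
\end{aligned}
$$

The reset (3) does not change $\hat z_1$ or $\hat z_2$. Hence $x$, like $\varpi$ and $P$, is a continuous function of $t$ alone. It solves the ordinary differential equation

$$
\dot x=(A-LC)x+\nu, \tag{7}
$$

where $\nu_1=z_1\times\tilde b$, $\nu_2=z_2\times\tilde b+(R-\hat R)^\top\mathsf g$ and $\nu_3=0$. In particular,

$$
\|\nu\|\le(\|p-p_c\|+\|v\|)\,\|\tilde b\|+2\|\mathsf g\|\rho. \tag{8}
$$

## IV. STABILITY USING BIAS-FREE MEASUREMENTS

The two lemmas in this section serve all five observers.

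### A. Attitude Error

**Lemma 1.** *Under Assumption 1 and condition (4), there are $c_1,c_2>0$ such that*

$$
c_1\rho^2\le\mathcal U\le c_2\rho^2\quad\text{and}\quad\|\sigma\|\le c_2\rho\qquad\text{on } SO(3),
$$

*and $\|\sigma\|^2\ge c_1\rho^2$ on the flow set.*

See Appendix A for the proof.

Consider the energy $\mathcal V=\mathcal U+\|\tilde b\|^2/k_\omega$, with $\mathcal V=\mathcal U$ in the bias-free case. By (1) and (6), one has $\dot{\mathcal U}=2\sigma^\top(\hat R\tilde b-k_R\sigma)$, so the terms in $\tilde b$ cancel from $\dot{\mathcal V}$. Along flows and at jumps, respectively,

$$
\dot{\mathcal V}=-2k_R\|\sigma\|^2\le-2k_Rc_1\rho^2,\qquad \mathcal V^+=\mathcal V-\mu\le\mathcal V-\delta. \tag{9}
$$

Consequently, every solution satisfies

$$
j\le\mathcal V(0,0)/\delta,\qquad \|\tilde b\|^2\le k_\omega\mathcal V(0,0). \tag{10}
$$

### B. Translational Error

**Lemma 2.** *Let $\varpi$ be continuous on an interval starting at $0$, with $\|\varpi\|\le\bar\varpi$ if $m=3$. Use either the fixed gain (with $m=2$) or the variable gain under Assumption 2. Then the transition matrix $\Phi$ of $A-LC$ satisfies*

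$$
\|\Phi(t,s)\|\le c\,e^{-\lambda(t-s)},\qquad t\ge s,
$$

*for some $c,\lambda>0$. For the variable gain, $P$ exists on the whole interval and $c^{-1}I\le P\le cI$. The constants depend only on $k_ck_p$ and $k_ck_v$ in the fixed case. In the variable case, they depend only on $\beta$, $P(0)$ and, if $m=3$, on $\bar\varpi$.*

See Appendix B for the proof. The following result comprises [1, Theorems 1 and 2].

**Theorem 1.** *Consider $\mathcal H_1$ or $\mathcal H_2$ under Assumptions 1 and 2 and condition (4). There are $\kappa,\lambda,J>0$, independent of the initial estimates and of the motion of the body, such that every maximal solution is complete, has at most $J$ jumps, and satisfies*

$$
\|\mathsf e(t,j)\|\le\kappa\,e^{-\lambda(t+j)}\|\mathsf e(0,0)\| \tag{11}
$$

*on its domain.*

**Proof.** See Appendix C.

**Remark 2.** The estimate is also uniform in the starting time. Indeed, (9) does not involve $t$, and Lemma 2 holds for every $s$ with the same constants. No bound on $\omega$ is needed for either observer.

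## V. STABILITY USING BIASED MEASUREMENTS

A gyro-bias error enters (8) multiplied by the position and velocity. We therefore adopt [1, Assumption 2].

**Assumption 3.** The signals $p$, $v$ and $\omega$ are bounded.

The following result comprises [1, Theorems 3, 4 and 5].

**Theorem 2.** *Consider $\mathcal H_3$, $\mathcal H_4$ or $\mathcal H_5$ under Assumptions 1–3 and condition (4). For every $r>0$, there are $\kappa,\lambda,J>0$ such that every maximal solution with $\|\tilde b(0,0)\|\le r$ is complete, has at most $J$ jumps, and satisfies (11) on its domain.*

**Proof.** See Appendix D.

**Remark 3.** For $\mathcal H_5$, [1] also assumes that $\dot\omega$ is bounded. Here $\omega$ need not be differentiable.

**Remark 4.** The constants depend on the initial error only through $r$, and this dependence cannot be removed. Since $\|\dot{\tilde b}\|\le k_\omega c_2$, halving a bias error of size $r$ takes time at least $r/(2k_\omega c_2)$. No single pair $(\kappa,\lambda)$ can therefore serve for all $r$.

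## VI. CONCLUSIONS

The five stability theorems of [1] follow from one cascade. The resets make the attitude cost dissipate at a rate proportional to the squared attitude error. That error drives a shifted gyro-bias error through a stable first-order equation, and both drive a stable linear system that does not jump. Two constant barriers supply the required bounds on the Riccati solution, without observability Gramians or a bound on the angular acceleration.

## APPENDIX

### A. Proof of Lemma 1

Every rotation can be written, with $(\rho,w)\in[0,1]\times\mathbb S^2$, as

$$
\tilde R=I+2\rho\sqrt{1-\rho^2}\,w^\times+2\rho^2(ww^\top-I).
$$

By (1),

$$
\mathcal U=2\rho^2\,w^\top Nw,\qquad \sigma=\rho\,\phi(\rho,w),\qquad \phi:=\sqrt{1-\rho^2}\,Nw+\rho\,w\times Mw .
$$

Since $N>0$ and $\phi$ is bounded, the estimates on $SO(3)$ follow.

It remains to show that $\phi$ has no zero on the compact set of pairs $(\rho,w)$ with $\mu(\tilde R)\le\delta$. Suppose that $\phi=0$. Then $0=w^\top\phi=\sqrt{1-\rho^2}\,w^\top Nw$, so $\rho=1$, and hence $w\times Mw=0$. Thus $w$ is an eigenvector of $M$, and $M\tilde R=-M_w$ is symmetric. For $R_q=\mathcal R_a(\theta,u)$, it follows that

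$$
\mathcal U(\tilde R)-\mathcal U(\tilde RR_q)=\operatorname{tr}\big(M_w(I-R_q)\big)=(1-\cos\theta)\big(\operatorname{tr}(M_w)-u^\top M_wu\big).
$$

Maximizing over $u\in\mathbb U$ and using (4) gives $\mu(\tilde R)>\delta$, as required. ∎

### B. Proof of Lemma 2

*Fixed gain.* Here

$$
A-LC=F\otimes I_3-I_2\otimes\varpi^\times,\qquad F=\begin{bmatrix}-k_ck_p&1\\-k_ck_v&0\end{bmatrix}.
$$

Hence $\Phi(t,s)=e^{F(t-s)}\otimes\Gamma(t,s)$, where the transition matrix $\Gamma$ of $-\varpi^\times$ is orthogonal. The matrix $F$ has negative trace and positive determinant, so it is Hurwitz. This proves the claim.

*Variable gain.* By (5), $S=P^{-1}$ solves $\dot S=C^\top QC-SA-A^\top S-SVS$. For $\xi=(\xi_1,\dots,\xi_m)$, this gives

$$
\xi^\top\dot S\xi=\xi_1^\top Q\xi_1-2(S\xi)^\top A\xi-(S\xi)^\top V(S\xi). \tag{12}
$$

The right-hand side involves $S$ only through $S\xi$. It can therefore be estimated whenever $S$ touches a known matrix in the direction $\xi$.

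Define a constant matrix $H>0$ by

$$
\xi^\top H\xi=\|\xi_1\|^2+\|\xi_2-h\xi_1\|^2+\|\xi_3-\xi_2\|^2,\qquad h=(2+\bar\varpi)^2 .
$$

If $m=2$, omit the last square, take $h=1$, and read $\xi_3=0$ below. Differentiating the squares along $\dot\xi=A\xi$ yields

$$
\xi^\top HA\xi=\xi_1^\top\big((1+h^2)\xi_2-h\xi_3\big)-h\|\xi_2\|^2-\|\xi_3\|^2+\xi_3^\top(2I+\varpi^\times)\xi_2 .
$$

The last term is at most $\sqrt h\,\|\xi_2\|\|\xi_3\|\le\frac12(h\|\xi_2\|^2+\|\xi_3\|^2)$. Applying Young's inequality to the first term, we obtain a constant $c_h$, depending only on $h$, such that

$$
2\xi^\top HA\xi\le c_h\|\xi_1\|^2-\tfrac12\|\xi\|^2 .
$$

Let $\|\xi\|=1$, and note that $|\xi^\top A\xi|=|\xi_1^\top\xi_2+\xi_2^\top\xi_3|\le1$. For all sufficiently small $\varepsilon>0$, depending only on $\beta$ and $h$, equation (12) gives

$$
\begin{aligned}
S\xi=\varepsilon H\xi\quad&\Longrightarrow\quad \xi^\top\dot S\xi\ge(\beta^{-1}-\varepsilon c_h)\|\xi_1\|^2+\tfrac{\varepsilon}{2}-\varepsilon^2\beta\|H\|^2>0,\\
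S\xi=\varepsilon^{-1}\xi\quad&\Longrightarrow\quad \xi^\top\dot S\xi\le\beta+2\varepsilon^{-1}-\beta^{-1}\varepsilon^{-2}<0 .
\end{aligned}\tag{13}
$$

Fix such an $\varepsilon$, small enough that

$$
\varepsilon H<S<\varepsilon^{-1}I \tag{14}
$$

holds at $t=0$. Suppose that (14) fails for the first time at $t_*$. Then one of $S-\varepsilon H$ and $\varepsilon^{-1}I-S$ is positive semidefinite at $t_*$ and has a unit null vector $\xi$. Its quadratic form at this fixed $\xi$ is positive before $t_*$ and zero at $t_*$, so its derivative at $t_*$ is nonpositive. This contradicts (13). Hence $S$ remains in a compact set of positive definite matrices. It therefore exists on the whole interval and satisfies (14).

Finally, let $\dot\xi=(A-LC)\xi$. Since $SL=C^\top Q$, equations (12) and (14) give

$$
\frac{d}{dt}(\xi^\top S\xi)=-\xi_1^\top Q\xi_1-(S\xi)^\top V(S\xi)\le-\frac{\varepsilon\,\lambda_{\min}(H)}{\beta}\,\xi^\top S\xi .
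$$

Together with (14), this is the required bound on $\Phi$. ∎

### C. Proof of Theorem 1

Consider a maximal solution. The letter $c$ denotes constants that may change from line to line.

By Lemma 1 and (9), one has $\dot{\mathcal U}\le-(2k_Rc_1/c_2)\,\mathcal U$ along flows, and $\mathcal U$ decreases at jumps. With $\tilde b=0$, (8) and (10), this gives $\lambda,J>0$ such that

$$
\rho+\|\tilde b\|+\|\nu\|\le c\,e^{-\lambda t}\|\mathsf e(0,0)\|,\qquad j\le J. \tag{15}
$$

The rest of the proof uses only (15) and Lemma 2.

Decrease $\lambda$, if necessary, so that it does not exceed the rate in Lemma 2. Variation of constants in (7) gives

$$
\|x(t)\|\le\|\Phi(t,0)\|\,\|x(0)\|+\int_0^t\|\Phi(t,s)\|\,\|\nu(s)\|\,ds\le c(1+t)e^{-\lambda t}\|\mathsf e(0,0)\| .
$$

Since $(1+t)e^{-\lambda t/2}$ is bounded and $1\le e^{\lambda(J-j)/2}$, estimate (11) holds with the rate $\lambda/2$.

These bounds keep the estimates, and $P$ and $P^{-1}$ if present, bounded on bounded time intervals. This excludes escape in finite time. From any state, a solution can either jump (if $\mu\ge\delta$) or flow for a positive time (if $\mu<\delta$). A maximal solution is therefore complete. ∎

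### D. Proof of Theorem 2

Since $\mathcal V(0,0)\le c_2+r^2/k_\omega$, inequality (10) bounds $j$ and $\tilde b$ in terms of $r$. Hence $\varpi=\omega-\tilde b$ is bounded, and Lemma 2 applies. Below, $O(\rho)$ denotes a term of norm at most $c\rho$, where $c$ depends on the solution only through $r$.

The quantities $\tilde R-I$, $\psi(\tilde R)$, $\sigma$ and $\dot{\tilde b}$ are all $O(\rho)$. By (6) and the bound on $\tilde b$,

$$
\dot{\tilde R}=(R\tilde b)^\times\tilde R-k_R\tilde R\sigma^\times=(R\tilde b)^\times+O(\rho).
$$

Introduce the shifted bias error

$$
\zeta:=\tilde b-R^\top\psi(\tilde R)=\tilde b+O(\rho).
$$

Because $\psi$ is linear and $\omega$ is bounded, the flows satisfy

$$
\dot\zeta=\dot{\tilde b}+\omega^\times R^\top\psi(\tilde R)-R^\top\psi(\dot{\tilde R})=-\tilde b+O(\rho)=-\zeta+O(\rho).
$$

Moreover, $\zeta$ is bounded. There is thus a constant $c_3$ such that

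$$
\frac{d}{dt}\|\zeta\|^2\le-\|\zeta\|^2+c_3\rho^2\quad\text{along flows},\qquad \|\zeta^+\|^2\le c_3\quad\text{at jumps}.
$$

Let $\mathcal L=\ell\,\mathcal V+\|\zeta\|^2$, with $\ell$ so large that $2k_Rc_1\ell\ge c_3+1$ and $\ell\delta\ge c_3$. By (9),

$$
\dot{\mathcal L}\le-(\rho^2+\|\zeta\|^2),\qquad \mathcal L^+\le\mathcal L .
$$

By Lemma 1 and $\zeta=\tilde b+O(\rho)$, the three quantities $\mathcal L$, $\rho^2+\|\zeta\|^2$ and $\rho^2+\|\tilde b\|^2$ are bounded by constant multiples of one another. Hence $\rho+\|\tilde b\|\le c\,e^{-\lambda t}\|\mathsf e(0,0)\|$ for some $c,\lambda>0$.

Together with (8) and Assumption 3, this establishes (15). The argument following (15) completes the proof. ∎

### E. Feasibility of Condition (4)

This computation is not used above. It recovers the admissible designs of [1] under Assumption 1. If $Mw=\lambda w$ and $u,w\in\mathbb S^2$, then

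$$
\operatorname{tr}(M_w)-u^\top M_wu=\operatorname{tr}(M)-2\lambda-u^\top Mu+2\lambda(u^\top w)^2. \tag{16}
$$

1. Suppose that $\mathbb U$ contains an orthonormal eigenbasis of $M$, and let $\lambda$ have multiplicity $d$. Some $u\in\mathbb U$ in the eigenspace of $\lambda$ has $(u^\top w)^2\ge1/d$. For this $u$, (16) is at least $\operatorname{tr}(M)-(3-2/d)\lambda$. For $d=1,2,3$, this bound equals the sum of the other two eigenvalues, the remaining eigenvalue, and $2\lambda/3$, respectively. Hence $\Delta_M^*>0$ if $M$ is positive definite or has distinct eigenvalues.

2. Suppose that $\mathbb U$ contains an orthonormal triple. The average of (16) over this triple is $\frac23(\operatorname{tr}(M)-2\lambda)$. Hence $\Delta_M^*>0$ if $\operatorname{tr}(M)>2\lambda_{\max}(M)$.
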